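# The Two Derivatives of an Embedded Boundary Solver: Convergence, Adjoint Inconsistency and Bayesian Calibration of a Gas–Piston System

Claude

*Autonomous unpublished manuscript*

**Abstract.** Embedded boundary solvers depend discontinuously on their parameters, and are therefore calibrated by derivative-free methods. We determine the effect of these discontinuities under mesh refinement, for the first-order FIVER scheme applied to a perfect gas driving a piston. For shock-free, subsonic, homentropic flows, the computed piston motion converges with error $O(h)$. The derivative of the solver, as returned by a tangent or adjoint code, also converges, but in general not to the derivative of the physical model. Adding two interface terms to the differentiated code removes the discrepancy. For smooth flows with nondegenerate piston acceleration, finite differences recover the physical derivative for steps down to $h^{4/3-\varepsilon}$, below both the cell size and the discretization error. The exponent comes from counting lattice points under the piston path. It follows that unscented Kalman inversion is locally consistent where the adjoint-based covariance is not.

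**Keywords:** Fluid-structure interaction; Embedded boundary method; Discrete adjoint; Bayesian calibration; Lattice points

## 1 Introduction

Embedded boundary methods simulate fluid-structure interaction on a fixed mesh through which the structure moves. Examples are ghost fluid methods [2] and the finite volume method with exact Riemann solvers, FIVER [3, 4], which is used for parachutes, implosions and buffeting wings. Such a solver switches nodes on and off, so its output jumps as the parameters vary. Cao and Huang [1] argued that this makes adjoint methods unsuitable, and they calibrated FIVER by unscented Kalman inversion (UKI). Their theorem concerns linear forward maps. For the solver itself, their work raises three questions:

- The scheme is not conservative at the interface. Does it converge to the coupled problem?
- Between its jumps the solver has a derivative. Does mesh refinement make this derivative correct?
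- A derivative-free method takes differences across the jumps. How closely may its evaluation points be spaced?

For compressible flow, convergence of embedded boundary schemes has been observed numerically [4, 5], and stability of piston couplings has been analyzed on linear models [6]. Convergence proofs exist for the Burgers equation with a particle [7], for cut finite elements in a viscous incompressible fluid [8], and for an immersed particle of fixed width [9]. We know of none for FIVER with the Euler equations.

The sensitivity of FIVER to node switching led Ho and Farhat [10] to design a smoothed variant. Gfrerer and Gangl [11] compare discrete and continuous shape sensitivities. The closest precedents for a wrong limiting derivative concern discontinuous ordinary differential equations [12] and captured shocks [13]. In our setting the equations and the solution can be smooth, and the mesh alone causes the failure. On the calibration side, [14] analyzes UKI for linear maps, and [15] studies Kalman methods with a postulated rough perturbation by formal multiscale expansions.

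We address all three questions for the piston problem of [1]:

- We prove convergence of the fully discrete coupled scheme throughout the lifespan of a subsonic, homentropic Lipschitz solution.
- We identify the limit of its discrete adjoint, show that this limit is wrong, and give a convergent correction.
- We prove that the nonsmooth part of the solver error is $O(h^{4/3-\varepsilon})$, and deduce consistency of UKI.

The results concern one space dimension, the first-order scheme and flows without shocks. The computations in [1] use a higher-order variant, which is not covered.

Section 2 recalls the calibration methods, and Section 3 describes the model and the scheme. Section 4 states the results, and Section 5 lists open problems. The appendices contain the proofs.

## 2 Bayesian Calibration

The data are $y=\mathcal G(\theta)+\sigma\zeta$, with $\zeta$ standard Gaussian. The prior is uniform on a compact convex set $\Theta\subset\mathbb R^{N_\theta}$ with nonempty interior. Only a numerical approximation $\mathcal G_h$ of $\mathcal G$ can be evaluated.

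Derivative-based methods compute a sensitivity matrix $S_h$ by differentiating the solver. The Gauss–Newton and extended Kalman methods then report the covariance $\sigma^2(S_h^TS_h)^{-1}$.

UKI [1] updates a mean $m_n$ and a covariance $C_n$ without derivatives. Put $c_0=\min\{2,\sqrt{N_\theta}\}$. Let $\Delta_k$ run through the $2N_\theta$ vectors $\pm c_0L_j$, where the $L_j$ are the columns of the Cholesky factor of $2C_n$. With $d_k=\mathcal G_h(m_n+\Delta_k)-\mathcal G_h(m_n)$, set

$$
\begin{aligned}
C^{\theta p}&=\frac1{2c_0^2}\sum_k\Delta_kd_k^T, &
m_{n+1}&=m_n+C^{\theta p}(C^{pp})^{-1}(y-\mathcal G_h(m_n)),\\
C^{pp}&=\frac1{2c_0^2}\sum_kd_kd_k^T+2\sigma^2I, &
C_{n+1}&=2C_n-C^{\theta p}(C^{pp})^{-1}(C^{\theta p})^T .
\end{aligned}\tag{1}
$$

## 3 The Piston Problem under the Embedded Boundary Framework

### 3.1 Governing Equations

A perfect gas with fixed $\gamma>1$ and sound speed $c=\sqrt{\gamma p/\rho}$ fills $0<x<X(t)$. With $V=\dot X$,

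$$
\begin{gathered}
W_t+F(W)_x=0,\qquad W=\Big(\rho,\ \rho v,\ \frac p{\gamma-1}+\frac{\rho v^2}2\Big),\qquad F=vW+(0,p,pv),\\
v(0,t)=0,\qquad v(X,t)=V,\qquad m_s\ddot X+c_s\dot X+k_s(X-1)=p(X,t).
\end{gathered}\tag{2}
$$

The coefficients $m_s>0$, $c_s$, $k_s$ are smooth in $\theta$, and the initial state $W^0$ is smooth in $(x,\theta)$. We take $X(0)=1$, $v^0(0)=0$, $V(0)=v^0(1)$, and $p^0=\kappa(\theta)(\rho^0)^\gamma$. No further compatibility is required, so the flow may have kinks, as it does in [1]. The forward map $\mathcal G$ lists the displacements $X-1$ at finitely many times in $(0,T)$.

**Assumption 1.** For every $\theta\in\Theta$, problem (2) has a Lipschitz solution on $[0,T]$. Its Lipschitz norm is bounded, and $X$, $\rho$, $c-|v|$ have positive lower bounds, uniformly in $\theta$.

Outside $[0,X(t)]$ we continue $W$ by its boundary values.

### 3.2 The FIVER Scheme

Let $x_j=(j-\frac12)h$, $t_n=n\tau$ and $\tau=\nu h$, where $\nu$ is fixed and $\nu\sup(|v|+c)<1$. The active cells are $1\le j\le J^n$, with

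$$J^n=\lfloor X^n/h+\tfrac12\rfloor .$$

Start from $W_j^0=W^0(x_j)$ and the exact piston data. With $J=J^n$, a step has four parts.

1. Solve the half Riemann problem for $W_J^n$ and the wall velocity $V^n$. Call the wall state $W^{*,n}$. Do likewise at $x=0$ with velocity zero.
2. For $1\le j\le J$, set $\tilde W_j=W_j^n-\nu(\Phi_{j+1/2}-\Phi_{j-1/2})$. Here $\Phi$ is Roe's flux at interior faces, and $F$ of the wall state at the two end faces. Set $\tilde W_{J+1}=W^{*,n}$.
3. Set $X^{n+1}=X^n+\tau V^n$ and $m_s(V^{n+1}-V^n)=\tau\big(p^{*,n}-c_sV^n-k_s(X^n-1)\big)$.
4. Keep $W_j^{n+1}=\tilde W_j$ for $1\le j\le J^{n+1}$.

Thus an uncovered node receives the Riemann state. Linear interpolation of $X^n$ in time defines $\mathcal G_h$.

### 3.3 Tangent and Adjoint Codes

Write $\delta$ for differentiation in a unit direction of parameter space. The *tangent code* applies the chain rule to steps 1–4 with the integers $J^n$ held fixed. The derivative of $|\cdot|$ at zero may take any value in $[-1,1]$. The output is $S_h(\theta)$, and the *adjoint code* is the transposed computation.

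On an open dense set of parameters all $J^n$ are locally constant. There, every directional derivative of $\mathcal G_h$ is an output of the tangent code.

The *corrected code*, with output $S_h^{\rm cor}$, makes two changes:

$$
\begin{aligned}
&\text{in step 1, replace }\delta V^n\text{ by}&&\delta V^n+\mu^n\,\delta X^n,\\
&\text{in step 3, replace }\delta p^{*,n}\text{ by}&&\delta p^{*,n}-\rho^{*,n}\,\frac{V^{n+1}-V^n}\tau\,\delta X^n .
\end{aligned}\tag{3}
$$

Here $\mu^n=(k\tau)^{-1}\log(\rho^{*,n}/\rho^{*,n-k})$, with $k=\lceil h^{-1/2}\rceil$ and $\rho^{*,n}=\rho^{*,0}$ for $n<0$. The forward solver is unchanged, and the transposed code still needs only one backward sweep.

## 4 Theoretical Results

Assumption 1 is in force, $h$ is small, and constants are independent of $h$ and $\theta$.

### 4.1 Convergence of the Solver

**Theorem 1 (Convergence).** *The scheme is well defined for $t_n\le T$.*

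- *On active cells, $|W_j^n-W(x_j,t_n)|\le Ch^{1/2}$ and $|W_{j+1}^n-W_j^n|\le Ch$.*
- *The piston satisfies $|X^n-X(t_n)|+|V^n-V(t_n)|\le Ch$. In particular, $|\mathcal G_h-\mathcal G|\le Ch$.*

*Proof.* See Appendix A. ∎

For fixed $y$ and $\sigma$, the numerical and physical log-likelihoods differ uniformly by $O(h)$. The two posteriors are therefore $O(h)$ apart in total variation.

### 4.2 Convergence of the Derivative

Let $A=F'(W)$. For $\iota\in\{0,1\}$, consider the linear problem

$$
\begin{gathered}
Y_t+(AY)_x=0,\qquad \delta v=0\ \text{ at }x=0,\\
\delta v+\iota\,v_x\xi=\dot\xi,\qquad m_s\ddot\xi+c_s\dot\xi+k_s\xi=\delta p+\iota\,p_x\xi-q\ \text{ at }x=X .
\end{gathered}\tag{4}
$$

Here $\delta v$ and $\delta p$ are the variations induced by $\delta W=Y$, and $q=\delta m_s\ddot X+\delta c_s\dot X+\delta k_s(X-1)$. Initially $Y=\delta W^0$, $\xi=0$ and $\dot\xi=\delta V(0)$. We understand (4) in the integrated form (A5).

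The terms containing $\iota$ are the classical shape derivative terms. Let $\xi_\iota$ be the piston component of the solution. Its values at the observation times define a matrix $S_\iota(\theta)$.

**Theorem 2 (Sensitivities).** *Problem (4) has a unique solution for each $\iota$.*

- *The physical forward map is differentiable, with $\nabla\mathcal G=S_1$.*
- *The tangent code satisfies $|S_h-S_0|\le Ch^{1/2}$.*
- *The two limits differ in general. If $\delta V(0)=0$, then*
$$
\xi_1(t)-\xi_0(t)=\frac{(p_x+\rho c\,v_x)(1,0)\ \delta\ddot X(0)}{24\,m_s}\,t^4+O(t^5).\tag{5}
$$
- *The corrected code satisfies $|S_h^{\rm cor}-S_1|\le Ch^{1/2}$.*

*Proof.* See Appendix B. ∎

An adjoint can thus pass both a small-step gradient check and a mesh convergence study, and still be wrong. A planar piston on a Cartesian mesh reduces to this scheme, so the inconsistency occurs in every dimension.

The factor $p_x+\rho c\,v_x$ measures the wave incident on the piston. If the gas is initially uniform, as in [1], there is no such wave before the first echo. A short test of that kind therefore does not reveal the defect.

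### 4.3 Differences below the Mesh Scale

Theorem 1 justifies finite differences only for steps much larger than $h$. Much smaller steps also work.

**Theorem 3 (Roughness).** *Suppose that the solution of (2) is smooth in $(x,t,\theta)$ up to the boundary, and that $|\ddot X|+|\dddot X|>0$ on $[0,T]\times\Theta$. Then, for every $\varepsilon>0$ and all $\theta,\theta'\in\Theta$,*

$$
\big|(\mathcal G_h-\mathcal G)(\theta')-(\mathcal G_h-\mathcal G)(\theta)\big|\le C_\varepsilon h^{-\varepsilon}\big(h\,|\theta'-\theta|+h^{4/3}\big).\tag{6}
$$

*Proof.* See Appendix C. ∎

The solver therefore has two limiting derivatives. Infinitesimal differences give $S_0$. Differences whose steps tend to zero but exceed $h^\beta$, for some $\beta<4/3$, give $S_1$. The jumps carry exactly the missing part $S_1-S_0$.

### 4.4 Consequences for Calibration

**Corollary 4 (Consistency of UKI).** *Let $\theta_{ref}$ be an interior point at which $S=S_1(\theta_{ref})$ has full column rank. Fix $\zeta$, and let $h,\sigma\to0$ in either regime:*

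- *physical data $y=\mathcal G(\theta_{ref})+\sigma\zeta$, with $h/\sigma\to0$;*
- *synthetic data $y=\mathcal G_h(\theta_{ref})+\sigma\zeta$, with the hypotheses of Theorem 3 and $\sigma\ge h^\beta$ for some $\beta<4/3$.*

*Start (1) from $m_0=\theta_{ref}+\sigma\bar m$ and $C_0=\sigma^2\bar C$, with $\bar m$ and $\bar C\succ0$ fixed. Then*

$$
\limsup_{n\to\infty}\Big(\Big|\frac{m_n-\theta_{ref}}\sigma-(S^TS)^{-1}S^T\zeta\Big|+\Big|\frac{C_n}{\sigma^2}-(S^TS)^{-1}\Big|\Big)\longrightarrow0 .
$$

*Proof.* See Appendix D. ∎

The adjoint-based precision $S_h^TS_h$ tends instead to $S_0^TS_0$.

The classical Pidduck–Kent flow of interior ballistics gives an explicit example. For $\theta>0$, take $m_s=1/\theta$, $c_s=k_s=0$, $\kappa=1$, $v^0=0$ and

$$\rho^0(x)^{\gamma-1}=1+\frac{\gamma-1}{2\gamma}\,\theta\,(1-x^2).$$

The solution is $v=xV/X$ and $\rho=\rho^0(x/X)/X$, with $\ddot X=\theta X^{-\gamma}$. All our hypotheses hold while it remains subsonic. By (5),

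$$\xi_0(t)/\xi_1(t)=1+\theta^2t^2/12+O(t^3).$$

Observe the piston at times $t$ and $2t$, with $t$ small. Then $|S_0|>|S_1|$, so the adjoint underestimates the variance by a factor that does not tend to one. Moreover, $S_0$ and $S_1$ are not parallel. For an open set of data, the adjoint gradient of the misfit therefore has the wrong sign on every sufficiently fine mesh.

## 5 Conclusion

For the gas–piston system, i) first-order FIVER converges; ii) its discrete adjoint converges to a wrong limit; iii) two interface terms correct it; iv) derivative-free calibration sees the physical sensitivity even below the mesh scale. Several questions remain open:

- Shocks and higher-order reconstruction are outside the present analysis.
- In several dimensions, stability along a staircase boundary requires a new argument.
- We do not claim that the exponent $4/3$ is optimal. It comes from the lattice point estimate alone. All other errors in Appendix C are $O(h^{3/2})$ up to logarithms.

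## Appendix A. Proof of Theorem 1

The maximum norm estimates follow the approach of Courant, Isaacson and Rees [16]. The concave modulus in Lemma A.1 is a discrete form of Kruzhkov's doubling of variables. Measuring the error through its primitive follows Nessyahu and Tadmor [17].

### A.1 Characteristic form

Put $\bar\rho=(p/\kappa)^{1/\gamma}$ and $\bar c=\sqrt{\gamma p/\bar\rho}$. Use the coordinates $U=(w,z,s)$, where

$$w=v+\frac{2\bar c}{\gamma-1},\qquad z=v-\frac{2\bar c}{\gamma-1},\qquad s=\frac\rho{\bar\rho}-1 .$$

The exact solution has $s=0$. At such states, $A$ is diagonal in these coordinates, with entries $v+c$, $v-c$, $v$. The fluid update is homogeneous of degree one in $W$, so its expression in $U$ does not involve $\kappa$.

Introduce the ghost values

$$U_j=(-z_1,z_1,s_1)\ \ (j\le0),\qquad U_j=(w_J,\,2V^n-w_J,\,s_J)\ \ (j>J).\tag{A1}$$

For $1\le j\le J+1$, define remainders by

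$$
\begin{aligned}
\tilde w_j&=(1-a_j)w_j+a_jw_{j-1}+R_j^w,\qquad a_j=\nu(\bar c_j+v_j),\\
\tilde z_j&=(1-b_j)z_j+b_jz_{j+1}+R_j^z,\qquad\ \ b_j=\nu(\bar c_j-v_j),\\
\tilde s_j&=(1-\nu|v_j|)s_j+\nu v_j^+s_{j-1}+\nu v_j^-s_{j+1}+R_j^s,
\end{aligned}\tag{A2}
$$

where $v^\pm=\max(\pm v,0)$. On the stencil, let $d$ bound the differences of $w$ and $z$, and let $\hat s$ bound $|s|$. When these are small,

$$\operatorname{Lip}R_j\le C(d+\hat s),\qquad |R_j|\le Cd(d+\hat s).\tag{A3}$$

Indeed, the two partial derivatives of Roe's flux are $A^\pm+O(d+\hat s)$, where $A^\pm=(A\pm|A|)/2$. The Riemann state is a $C^2$ function of its data. Its linearization at $v=V$, $s=0$ is (A1). It changes only the acoustic component leaving the wall, so in subsonic flow the linearized wall flux is also the upwind flux. This proves the first bound.

If $d=0$, then $v$ and $p$ are constant on the stencil. The scheme preserves them and upwinds $\rho$, so $R_j=0$. The second bound follows from the first.

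### A.2 Linear upwind estimates

A *slab* is a range $n_0\le n\le n_0+N$ with $N\tau\le\tau_0$. Write $\|\cdot\|$ for the maximum over active cells. Write $[\cdot]$ for the largest difference between neighboring cells, ghosts included. The *exact coefficients* are $\nu(c\pm v)(x_j,t_n)$.

**Lemma A.1.** *Let $(X^n,V^n)$ be close to the exact motion, and let $\tau_0$ be small. Suppose that $(f,g)$ satisfies the first two equations of (A2) on a slab, with remainders at most $\varrho$.*

*(i) Suppose the coefficients are close to the exact ones, $|f_0|\le|g_1|+\eta$, and $|f_j|,|g_j|\le|f_J|+\eta$ for $j=J+1,J+2$. Then*
$$\|f,g\|\le\|f^{n_0},g^{n_0}\|+C(\eta+N\varrho).$$

*(ii) Suppose the coefficients are exact, and the ghosts obey (A1) with $\beta^n$ in place of $2V^n$. Then $[f,g]\le CB$, where*
$$B=[f^{n_0},g^{n_0}]+\max|\beta^{n+1}-\beta^n|+\sqrt N\varrho .$$

*Proof.* There is $a_0>0$ with $a_j,b_j\in[a_0,1-a_0]$. We can also arrange that $a_j-\nu V^n\ge a_0$ and $b_j+\nu V^n\ge a_0$ in a fixed neighborhood of the piston. Choose $\tau_0$ so that this neighborhood contains the domain of dependence of the cells near the piston, and so that the two walls do not interact within a slab.

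Put $\varpi_j^n=\exp(\lambda(j-X^n/h))$. Taylor expansion gives small constants $\lambda,\lambda'>0$ such that, near the piston,

$$\exp(-\lambda'n)\,\varpi\ \text{ and }\ \exp(-\lambda'n)/\varpi\quad\text{are supersolutions for }f\text{ and }g,\text{ respectively.}\tag{A4}$$

(i) Near the piston, compare $|f|$ with $\|f^{n_0}\|+(n-n_0)\varrho+C\eta\varpi$. The ghost inequality is respected because $\varpi_{J+1}-\varpi_J$ is bounded below. Near $x=0$, the equation for $g$ uses no ghost. This bounds $f_J$ and $g_1$, and hence both inflow values. Convexity of the updates gives the bound everywhere.

(ii) Let $f^\circ$ solve the first equation on all of $\mathbb Z$, with zero initial values and the same remainders, extended by zero. Put $k_0=\lceil\sqrt N\rceil$. We claim that

$$|f^\circ_{j+k}-f^\circ_j|\le\omega(k):=4a_0^{-1}\varrho\,k(2k_0-k),\qquad0\le k\le k_0 .$$

For $k=k_0$ this follows from $|f^\circ|\le N\varrho$. For $0<k<k_0$, regard the two updates as averages over independent shifts. These change the distance $k$ by $Z\in\{-1,0,1\}$, with $|\mathbb EZ|\le Chk$ and $\mathbb EZ^2\ge a_0$. For small $\tau_0$,

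$$\mathbb E\,\omega(k+Z)\le\omega(k)-4a_0^{-1}\varrho\,(a_0-Chk_0^2)\le\omega(k)-2\varrho .$$

The claim follows by induction on $n$. Thus $[f^\circ]\le C\sqrt N\varrho$.

The backward differences $D_j$ of $f-f^\circ$ satisfy

$$D_j^{n+1}=(1-a_j)D_j^n+a_{j-1}D_{j-1}^n,\qquad2\le j\le J^{n+1}.$$

The coefficients are nonnegative and sum to $1+O(h)$. Also $|D_{J+1}|\le[f^\circ]$. Hence the differences of $f$ are $O(B)$ near the piston. The same argument bounds the differences of $g$ near $x=0$. Both inflow values therefore change by $O(B)$ per step.

Now $g_j-g_{J+1}$ vanishes on the piston ghosts and solves the second equation with remainder $O(B)$. The barrier $CB(X^n/h+3-j)$ gives $|g_J-g_{J+1}|\le CB$. Likewise, the barrier $CBj$ gives $|f_1-f_0|\le CB$. With these inflow bounds, the equations for the differences give (ii) everywhere. ∎

### A.3 Uniform estimates

In the coordinate $\hat x=x/X(t)$, the exact invariant solves $w_t+X^{-1}(v+c-\hat xV)w_{\hat x}=0$ on a rectangle. Contract the coordinates slightly and mollify at scale $h^{1/2}$. This gives $w^\flat$ on a neighborhood of the rectangle. Its error and residual are $O(h^{1/2})$, its gradient is bounded, and its second derivatives are $O(h^{-1/2})$. Define $z^\flat$ likewise, and put

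$$(f,g)_j^n=(w,z)_j^n-(w^\flat,z^\flat)(x_j/X^n,t_n),\qquad \mathcal E^n=\|f^n,g^n\|+|X^n-X(t_n)|+|V^n-V(t_n)| .$$

Suppose that $\mathcal E\le M_1h^{1/2}$ and $[w,z]\le M_2h$ through step $n$. By (A2) and (A3), $\|s\|$ grows per step by at most $CM_2h(M_2h+\|s\|)$. For small $h$, therefore,

$$\|s\|\le C(M_2)h,\qquad |R|\le C(M_2)h^2\le h^{3/2}.$$

By Taylor expansion, $(f,g)$ satisfies (A2) with the numerical coefficients and remainder $O(h\mathcal E+h^{3/2})$. Its ghosts satisfy Lemma A.1(i) with $\eta=2\max|V^n-V|+Ch^{1/2}$. The piston errors grow by $O(h\mathcal E+h^{3/2})$ per step. On each slab through step $n+1$, we obtain

$$\max\mathcal E\le C(\mathcal E^{n_0}+h^{1/2})+C\tau_0\max\mathcal E,$$

with $C$ independent of $M_1$ and $M_2$. Absorb the last term and iterate over the bounded number of slabs. This determines $M_1$.

Next write (A2) for $(w,z)$ with the exact coefficients. The remainder is at most $CM_1h^{1/2}[w,z]+h^{3/2}$. Lemma A.1(ii) gives

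$$\max[w,z]\le C([w^{n_0},z^{n_0}]+h)+CM_1\sqrt{\tau_0}\,\max[w,z].$$

Initially $[w,z]=O(h)$. Using shorter slabs, depending only on $M_1$, we absorb the last term and determine $M_2$. This closes the induction and proves the first part of Theorem 1.

For a smooth solution, repeat the estimate of $\mathcal E$ with a smooth extension in place of $(w^\flat,z^\flat)$. Since $R=O(h^2)$, this gives $\mathcal E\le Ch$. Below, $\Lambda$ denotes the size of the uniform error: $\Lambda=h^{1/2}$ in general, and $\Lambda=h$ for smooth solutions.

### A.4 The integrated linear problem

Write $W^*(t)=W(X(t),t)$, so that $\dot W^*=-(A-V)W_x$. Differentiating $F$ gives

$$(A-v)Y=(0,\delta p,v\,\delta p)+(W+(0,0,p))\,\delta v .$$

Set $E=\int_0^xY-\int_0^t(AY)|_{x=0}$, $\upsilon=\dot\xi$ and $\pi=\delta p+\iota p_x\xi$. With $E^0=\int_0^x\delta W^0$, problem (4) becomes

$$
\begin{gathered}
E_t+AE_x=0,\qquad E|_{t=0}=E^0,\qquad E_{(1)}=E_{(3)}=0\ \text{ at }x=0,\\
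E(X,t)+W^*\xi+\int_0^t\big[(0,\pi,V\pi+p\upsilon)-(1-\iota)\dot W^*\xi\big]=E^0(1),\\
\xi=\int_0^t\upsilon,\qquad m_s\upsilon+c_s\xi+\int_0^t(k_s\xi-\pi)=m_s\delta V(0)-\int_0^tq .
\end{gathered}\tag{A5}
$$

We require $E$ to be Lipschitz and $\xi,\upsilon,\pi$ to be bounded. We call the second line the *wall relation*, and put $\Pi=\int_0^t\pi$.

**Lemma A.2.** *Suppose that (A5) holds with zero data on $[0,t]$, up to errors at most $\eta$ in each equation. Then $|E|+|\xi|+|\upsilon|+|\Pi|\le C\eta$ there.*

*Proof.* Let $H(t)=\eta+\int_0^t(\sup_x|E|+|\xi|+|\upsilon|+|\Pi|)$. Then $\xi=O(H)$. Integration by parts in the wall relation gives

$$E(X,t)+\Pi\,(0,1,V)=O(H).$$

The left eigenvectors of $A$ are $l_\pm=dp\pm\rho c\,dv$ and $l_0=dp-c^2d\rho$, where $dp=(\gamma-1)(v^2/2,-v,1)$. Since $dp\cdot(0,1,v)=0$, we have $(l_++l_-)\cdot E=O(H)$ on both walls.

Along its own characteristic, each $l_k\cdot E$ changes by $O(H)$. This holds on almost every curve because the flows are bi-Lipschitz, and on every curve by continuity. Acoustic characteristics reach $t=0$ after a bounded number of reflections, and particle paths reach it directly. Hence $E=O(H)$. It follows that $\Pi=O(H)$ and then $\upsilon=O(H)$. Gronwall's inequality completes the proof. ∎

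To apply this lemma to grid functions, we average them. Let $\ell\ge h^{1/2}$ be small. Let $E_i^n$ be defined for $0\le ih\le X(t_n)-C\ell$, with difference quotients $O(L)$, and suppose that

$$\frac{E_i^{n+1}-E_i^n}\tau+A^+\frac{E_i^n-E_{i-1}^n}h+A^-\frac{E_{i+1}^n-E_i^n}h=r_i^n,\tag{A6}$$

where $A^\pm$ is evaluated on the exact solution. Let $\bar E(x,t)$ be the mean of the bilinear interpolant over the square of side $\ell$ with lower left corner $((1-C'\ell)x,(1-2\ell/T)t)$. For large $C'$, this is defined on the whole exact domain.

Freezing $A^\pm$ on the square and contracting the coordinates each cost $O(L\ell)$. Shifting a difference quotient by one cell changes its mean by $O(Lh/\ell)$, which is no larger. Thus $\bar E_t+A\bar E_x$ is the mean of $r$, up to $O(L\ell)$. Also, $\bar E$ is within $O(L\ell)$ of nearby grid values.

### A.5 First-order accuracy of the piston

Define the primitives

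$$P_i^n=h\sum_{j=1}^iW_j^n-\tau\sum_{m<n}\Phi_{1/2}^m,\qquad P(x,t)=\int_0^xW-\int_0^tF(W)|_{x=0}.$$

Then $E_i^n=P_i^n-P(ih,t_n)$ satisfies (A6) with $L=\Lambda$. In terms of the exact cell averages $\bar W_i$,

$$r_i^n=\frac1\tau\int_{t_n}^{t_{n+1}}F(W(ih,t))\,dt-\Phi(\bar W_i,\bar W_{i+1})+O(\Lambda^2)=O(h).\tag{A7}$$

Put $e_n=J^{n+1}-J^n$ and $\psi_n=J^n-X^n/h$. Let $\hat W^n=\tilde W_{\max(J^n,J^{n+1})}$, which is the state added or removed when $e_n\ne0$. The quantity $P_{J^n}^n$ changes by $-\tau F(W^{*,n})+he_n\hat W^n$ in one step. Therefore $Q^n=P_{J^n}^n-h\psi_nW^{*,n}$ satisfies

$$
\begin{aligned}
Q^n-Q^0&=-\tau\sum_{m<n}(0,p^{*,m},p^{*,m}V^m)+\mathcal D^n,\\
\mathcal D^n&=h\sum_{m<n}\big[e_m(\hat W^m-W^{*,m})-\psi_{m+1}(W^{*,m+1}-W^{*,m})\big].
\end{aligned}\tag{A8}
$$

The sum $\mathcal D^n$ is the conservation defect of the scheme. Section A.3 gives $\mathcal D^n=O(h)$.

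Let $\xi,\upsilon,\pi$ be the errors in $X^n,V^n,p^{*,n}$, held constant between time levels. The exact solution has $\frac d{dt}P(X,t)=-(0,p,pV)$. Expanding both primitives about a grid point at distance $O(\Lambda)$ from the piston gives

$$Q^n-P(X(t_n),t_n)=\bar E(X(t_n),t_n)+W^*\xi+O(\Lambda\ell).$$

Hence $(\bar E,\xi,\upsilon,\pi)$ solves (A5) with $\iota=1$ and zero data, up to four kinds of residual:

1. the mean of $r$;
2. the defect $\mathcal D^n$;
3. rectangle rule errors for the exact functions $p$, $pV$, $V$, $X$;
4. terms $O(\Lambda\ell)$.

With $\ell=h^{1/2}$, all four are $O(h)$. Lemma A.2 proves the second part of Theorem 1. ∎

## Appendix B. Proof of Theorem 2

### B.1 Bounds on the differentiated scheme

The entropy wave travels with the piston, so it needs a separate estimate.

**Lemma B.1.** *Let $\varphi$ obey the equation and ghost rule of $s$, with $|\varphi|\le1$ and remainder at most $h$. Put $\tilde\varphi_j=\varphi_J$ for $j>J+1$. Then*

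$$\sum_n\sum_{j\ge J^{n+1}}|\tilde\varphi_{j+1}^n-\tilde\varphi_j^n|\le Ch^{-1/2}.$$

The inner sum bounds the change of the wall value in one step. It also bounds the deviation of an added or removed cell from the wall value.

*Proof.* Let $d_j=|\varphi_{j+1}-\varphi_j|$. Since $\nu|v|<1/2$,

$$\tilde d_j\le(1-\nu v_{j+1}^+-\nu v_j^-)d_j+\nu v_j^+d_{j-1}+\nu v_{j+1}^-d_{j+1}+2h .$$

Take a smooth cutoff $\chi\ge0$, equal to $0$ below $-2$ and to $1$ above $-1$. Put $\chi_j^n=\chi((jh-X^n)/h^{1/2})$. Only $O(h^{-1/2})$ indices contribute to the weighted sum of the $\tilde d_j$. On these, $v_{j+1}^+-v_j^-=V^n+O(h^{1/2})$. Summation by parts and Taylor expansion of $\chi$ give

$$\sum_j\chi_j^{n+1}\tilde d_j\le\sum_j\chi_j^nd_j^n+Ch^{1/2}.$$

The left side equals $\sum_j\chi_j^{n+1}d_j^{n+1}$ plus the inner sum in the statement. Sum over $n$. ∎

We treat the tangent and corrected codes together. By Theorem 1, $\mu^n$ is bounded and changes by $O(h^{1/2})$ per step.

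By (A3), $\delta U$ satisfies (A2) with the numerical coefficients and remainders $O(h)(\|\delta U\|+|\delta X|+|\delta V|)$. Lemma A.1(i), convexity of the entropy update and step 3 bound all these quantities, slab by slab.

Passing to the exact coefficients makes the acoustic remainder $O(h+h^{1/2}[\delta w,\delta z])$. Lemma A.1(ii) then gives $[\delta w,\delta z]\le Ch^{1/2}$, as in Section A.3. Together with Lemma B.1 applied to $\delta s$, this yields

$$h\sum_n\big(|e_n||\delta\hat W^n-\delta W^{*,n}|+|\delta W^{*,n+1}-\delta W^{*,n}|\big)\le Ch^{1/2}.\tag{B1}$$

### B.2 Identification of the limits

The grid function $E=\delta P$ satisfies (A6) with $L=1$ and $r=O(h^{1/2})$. Repeat the summation leading to (A8) for $\delta W$, using the undifferentiated numbers $\psi_n$. By (B1),

$$E_{J^n}^n=E^0(1)-\tau\sum_{m<n}\big(F'(W^{*,m})-V^m\big)\delta W^{*,m}+O(h^{1/2}).$$

Put $\xi=\delta X$ and $\upsilon=\delta V$, and let $\pi$ be the pressure variation used in step 3.

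For the tangent code, the summand is $(0,\pi,V\pi+p\upsilon)+W^*\upsilon+O(h^{1/2})$. Integration by parts gives the wall relation with $\iota=0$.

For the corrected code, the summand also contains

$$\xi\,\big[\mu\,(W^*+(0,0,p))+\rho\dot V\,(0,1,V)\big].$$

The primitive of $\mu-\dot\rho/\rho$ is $O(h^{1/2})$, where $\rho$ is the exact wall density. Another integration by parts therefore replaces $\mu$ by $\dot\rho/\rho$ at cost $O(h^{1/2})$. For homentropic flow the bracket then equals $\dot W^*$. This gives the wall relation with $\iota=1$.

After averaging with $\ell=h^{1/2}$, each code satisfies the corresponding problem (A5) up to $O(h^{1/2})$. The Arzelà–Ascoli theorem and weak-* compactness of $\pi$ give existence of a solution. Lemma A.2 gives uniqueness, linearity in the data and both convergence rates.

Now compare the exact solutions at $\theta$ and $\theta'$, and put $\epsilon=|\theta'-\theta|$. In the coordinate $x/X$, integration of $w$ and $z$ along reflected characteristics and Gronwall's inequality show that they differ by $O(\epsilon)$.

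The difference of their primitives thus has Lipschitz constant $O(\epsilon)$. After contracting $x$ by $1-C\epsilon$, it satisfies (A5) with $\iota=1$ and direction $\theta'-\theta$, up to $O(\epsilon^2)$. By Lemma A.2,

$$\mathcal G(\theta')-\mathcal G(\theta)=S_1(\theta)(\theta'-\theta)+O(\epsilon^2).\tag{B2}$$

### B.3 The discrepancy

For small $t$, the wall pressure is a smooth function of $\theta$, $V$ and $w(X,t)=w^0(x_0)$. Here $x_0=1-c(1,0)t+O(t^2)$ is the foot of the incident characteristic. The functions $x_0$, $X$ and $V-V(0)$ have Lipschitz constants $O(t)$ in $\theta$. Since $\delta V(0)=0$, it follows that

$$\dot\xi_1=t\,\delta\ddot X(0)+O(t^2).$$

Let $(E,\xi,\upsilon,\pi)$ be the solution for $\iota=1$ minus that for $\iota=0$. It solves (A5) with $\iota=0$ and zero data, except that the wall relation has right side $-\int_0^t\dot W^*\xi_1=O(t^3)$.

Lemma A.2 gives $E,\upsilon,\Pi=O(t^3)$, and so $\xi=O(t^4)$. Integration along the incident characteristic gives $l_+\cdot E(X,t)=O(t^4)$. Apply $l_+$ to the wall relation, using

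$$l_+\cdot(0,1,V)=c,\qquad l_+\cdot\dot W^*=\rho c\,\tfrac d{dt}w(X,t).$$

With coefficients evaluated at $(1,0)$, we get

$$m_s\upsilon=\Pi+O(t^4)=-\rho\int_0^t\xi_1\,dw+O(t^4)=\rho c\,w_x\,\delta\ddot X(0)\,\frac{t^3}6+O(t^4).$$

Since $\rho c\,w_x=p_x+\rho c\,v_x$, integration proves (5). ∎

## Appendix C. Proof of Theorem 3

Here $\Lambda=h$. Put $K=\lceil\log^2h\rceil$, and let $\tilde O$ ignore fixed powers of $K$. The main task is to prove that

$$\mathcal D^n=\frac h\nu\int_0^{t_n}\bar\Gamma(t,\theta)\,dt+\tilde O(h^{4/3}),\tag{C1}$$

where $\bar\Gamma$ has Lipschitz norm $\tilde O(1)$.

### C.1 Reduction to the recent crossing history

The error $w_j^n-w(x_j,t_n)$ is $O(h)$. It solves the upwind equation with exact coefficients and remainder $O(h^2)$. Consider a slab ending at the current step, and multiply the error by a linear time cutoff vanishing at the start of the slab. The remainder is still $O(h^2)$. No cutoff is needed if the slab starts at $t=0$.

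Subtract the whole-line solution $f^\circ$ from the proof of Lemma A.1, for which $[f^\circ]=O(h^{3/2})$. The remaining differences $D_j$ vanish initially and are $O(h)$ at the wall. By (A4), they are $O(h\varpi)$. Thus

$$w_j^n-w_{j-1}^n=h\,w_x(X(t_n),t_n)+O(h^{3/2}+h\varpi_j^n),\qquad J^n-3K\le j\le J^n.\tag{C2}$$

Fix $n\ge K$ and put $n_0=n-K$. Define a model solution $(f,g)$ on the half-lines $j\le J^m$, for $n_0\le m\le n+1$. It obeys the acoustic equations with no remainder and with coefficients frozen at $(X(t_n),t_n)$. Its ghost rule is that of Lemma A.1(ii), and its data are

$$f_j^{n_0}=h\,w_x(X(t_n),t_n)\,(j-J^{n_0}),\qquad g_j^{n_0}=0,\qquad\beta^m=2\tau\ddot X(t_n)(m-n_0).$$

In the domain of dependence of the wall cells, compare $(w,z)$ with $(w_\circ+f,\ 2V^{n_0}-w_\circ+g)$. The equations and the boundary rule agree up to $\tilde O(h^2)$.

By (C2), we can choose the constant $w_\circ$ so that the first components initially differ by $\tilde O(h^{3/2})+O(h\varpi)$. The first barrier in (A4) makes this difference $\tilde O(h^{3/2})$ after $K/2$ steps. At that time the second components differ by $\tilde O(h)$. The second barrier reduces their difference near the wall to $\tilde O(h^{3/2})$ by step $n$.

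Relative to the wall, the model depends on the mesh crossings only through the word $\mathbf e^n=(e_{n-K},\dots,e_n)$. For a fixed word, its values near the wall are linear in $(w_x,\ddot X)$ and polynomial in the two frozen coefficients. By convexity of the updates, these values and their derivatives in the coefficients are $\tilde O(h)$.

Lemma B.1, applied to $s/(Ch)$, shows that entropy contributes only $O(h^{3/2})$ to the defect. Up to a total error $\tilde O(h^{3/2})$, the $n$th term of the defect is therefore

$$h^2\big[\Gamma_0(\mathbf e^n,t_n,\theta)+\psi_{n+1}\Gamma_1(\mathbf e^n,t_n,\theta)\big].\tag{C3}$$

Uniformly over words, $\Gamma_0$ and $\Gamma_1$ have Lipschitz norms $\tilde O(1)$ in $(t,\theta)$.

### C.2 Equidistribution of the crossings

We use a classical consequence of van der Corput's second derivative test and the Erdős–Turán inequality [18, 19]. Suppose that $\phi$ is $C^2$ and $|\phi''|$ is comparable to $b\in(0,1]$ on an interval of length $N\ge1$. Then, for every arc of $\mathbb R/\mathbb Z$, the number of integers $n$ in the interval with $\phi(n)$ in the arc differs from $N$ times its length by

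$$O(Nb^{1/3}+b^{-1/2}).\tag{C4}$$

The same holds for sequences whose second differences have one sign and size $b$. Indeed, the cubic B-spline with these coefficients has a second derivative that interpolates the second differences, and it moves each point by only $O(b)$.

Put $u_n=X^n/h+\frac12$ and $\alpha(t)=\nu V(t)$. Then $J^n=\lfloor u_n\rfloor$ and $\psi_n=\frac12-\{u_n\}$. For $0\le k\le K+1$, define

$$\phi_n^k=u_{n+1}-k\alpha(t_n)=u_{n+1-k}+\tilde O(h).$$

By step 3, the second differences of this sequence equal $\nu\tau\ddot X(t_n)+\tilde O(h^2)$.

The zeros of $\ddot X$ are uniformly simple. Hence only $O(h^{-2/3})$ steps have $|\ddot X|\le h^{1/3}$. For each dyadic $l\ge h^{1/3}$, the steps with $l\le|\ddot X|<2l$ are covered by boundedly many intervals of $O(l/h)$ steps, on which $b$ is comparable to $hl$. By (C4), every $\phi^k$ has counting discrepancy $\tilde O(h^{-2/3})$ on every range of steps.

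In particular, $J^{n+1-k}=\lfloor\phi_n^k\rfloor$ for all $k$, except at $\tilde O(h^{-2/3})$ steps. At the other steps, (C3) equals $h^2\Gamma(u_{n+1},t_n,\theta)$, where

$$\Gamma(u,t,\theta)=\Gamma_0(\mathbf e,t,\theta)+(\tfrac12-\{u\})\,\Gamma_1(\mathbf e,t,\theta)$$

and $\mathbf e$ is the word determined by the integers $\lfloor u-k\alpha(t)\rfloor$. This function is periodic and piecewise affine in $u$, with breakpoints $k\alpha(t)$.

Cut the time interval whenever $\alpha$ is a rational with denominator at most $K+1$. There are $O(K^2)$ cuts. Between them, the breakpoints are distinct and keep their cyclic order. Matching the jumps of $\Gamma$ and $\Gamma_u$ gives

$$\Gamma=\bar\Gamma+\sum_{k=0}^{K+1}\sum_{i=1}^2g_{ik}(t)\,B_i(\{u-k\alpha(t)\}),\qquad\bar\Gamma=\int_0^1\Gamma\,du .$$

Here $B_1$ and $B_2$ are the Bernoulli polynomials, and the $g_{ik}$ have Lipschitz norms $\tilde O(1)$ between cuts.

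Each $B_i$ has mean zero and bounded variation. Its partial sums along $\phi^k$ are therefore $\tilde O(h^{-2/3})$. By Abel summation, the oscillatory terms contribute $\tilde O(h^{4/3})$ to the defect.

Finally, changing $\alpha$ by $\epsilon$ changes the word only on a set of $u$ of measure $O(K^2\epsilon)$. Thus $\bar\Gamma$ has Lipschitz norm $\tilde O(1)$ in $(t,\theta)$. This proves (C1).

### C.3 Comparison of two parameters

Return to the four residuals of Section A.5. Taylor expansion of (A7) gives

$$r=\tfrac h2\,(|A|-\nu A^2)\,W_x+O(h^2).$$

The defect is given by (C1). Each rectangle rule error is $h$ times a smooth function of $(t,\theta)$, up to $O(h^2)$. Every residual is therefore $h$ times a function with Lipschitz norm $\tilde O(1)$ in $(x,t,\theta)$, up to $\tilde O(h^{4/3}+h\ell)$.

By Theorem 1, it suffices to prove (6) for small $|\theta'-\theta|$. Take $\ell=h^{1/2}+|\theta'-\theta|$, and average the errors at both parameters over the same squares.

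The two exact solutions and their domains differ by $O(\ell)$. The errors $\xi,\upsilon,\pi$ and the Lipschitz constant of $\bar E$ are $O(h)$. So the error at $\theta'$ also satisfies the linear problem at $\theta$, at an additional cost $O(h\ell)$.

The difference of the two errors then satisfies (A5) with zero data, up to $\tilde O(h|\theta'-\theta|+h^{4/3})$. Lemma A.2 gives (6). ∎

## Appendix D. Proof of Corollary 4

Put $\theta=\theta_{ref}+\sigma\vartheta$. By (B2), together with Theorem 1 or Theorem 3,

$$\sigma^{-1}\big(y-\mathcal G_h(\theta)\big)\longrightarrow\zeta-S\vartheta$$

uniformly on bounded sets of $\vartheta$. The iteration (1) commutes with this rescaling.

For the limiting linear map, the rescaled iteration is [1, 14]

$$\big(C_{n+1}^{-1},\ C_{n+1}^{-1}m_{n+1}\big)=\tfrac12\big(C_n^{-1},\ C_n^{-1}m_n\big)+\tfrac12\big(S^TS,\ S^T\zeta\big).$$

This is a contraction with factor $1/2$. Its orbit has a compact neighborhood on which the precision is positive definite.

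One step of (1) depends continuously on the state and on finitely many forward values. On this neighborhood, the actual step therefore differs from the contraction by $o(1)$ uniformly. By induction, the two orbits stay $o(1)$ apart for all $n$. ∎
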